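\documentclass[manuscript,nonacm]{acmart}
\usepackage{xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bed}{${\lambda}\texttt{BED}$\xspace}
\newcommand{\red}{${\lambda}\texttt{RED}$\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Analysis, and a Correction, of Learning-Assisted Peak-Aware Energy Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee, Hajiesmaili, and Li stated robustness and consistency guarantees for a deterministic and a randomized algorithm that schedule a local generator using a prediction. We analyze both algorithms from first principles, with a few elementary inequalities and a one-line integral. We obtain their deterministic theorem with a better constant, and their randomized consistency bound exactly. Their randomized robustness bound is false as stated, so that part of their main theorem cannot be proved at full strength. We prove it outside one explicit range of inputs and give a counterexample inside that range. Changing one number in the algorithm restores both stated bounds on all inputs when $\lambda\ge1.1\beta^2$, where $\lambda$ is the trust parameter and $\beta$ is the ratio of the minimum grid price to the generation cost. When $\lambda\le\beta^2/12$, no online algorithm satisfies both bounds.
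\end{abstract}

\maketitle

\section{Introduction}

A large electricity customer pays both for the energy it takes from the grid and for its highest draw in the billing cycle. A local generator can avoid the second charge, but its energy is more expensive. Choosing between the two sources without knowing future demand is a rent-or-buy problem. Zhang et al.~\cite{zhang} determined its optimal deterministic and randomized competitive ratios.

Lee, Hajiesmaili, and Li~\cite{lee} added a prediction to this problem, in the framework of~\cite{lykouris,purohit}. An algorithm is \emph{$\alpha$-robust} if its expected cost is at most $\alpha$ times the offline optimum for every input and prediction. It is \emph{$\gamma$-consistent} if the factor is at most $\gamma$ whenever the prediction is exact. They proposed a deterministic algorithm, \bed, and a randomized algorithm, \red. Their main result, Theorem~2 of~\cite{lee}, concerns \red. Its proof imports a four-case formula for the cost ratio from~\cite{zhang}, and then integrates it separately for four combinations of input and prediction.\footnote{All our comparisons and corrections refer to the arXiv text~\cite{lee}. We have not checked the proofs in the later conference paper~\cite{lee21}.}

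\subsubsection*{Summary of contributions:}
First, we give a shorter analysis that relies on no earlier result. We average the \emph{excess} cost over the optimum, and divide by the optimum only at the end. We also observe that the two distributions used by \red differ only in the position of one atom. The four calculations then become the single estimate~\eqref{eq:main}.

Second, this estimate exposes an error. With positive probability, \red pays the peak charge on the very first unit of demand. Its robustness therefore has no bound in terms of $\lambda$ and $\beta$ alone. We prove the other guarantees in the two theorems of~\cite{lee} in full, and we prove this one unless the prediction favors the grid and the true benefit of the grid is small (Theorems~\ref{thm:det} and~\ref{thm:rand}).

Last, we repair the algorithm by moving that atom. The stated guarantees then hold on all inputs once $\lambda$ exceeds a threshold of order $\beta^2$ (Theorem~\ref{thm:repair}). No algorithm can lower this threshold by more than a constant factor (Theorem~\ref{thm:lower}). These two results are not needed for the first two.

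\section{Problem Formulation and Earlier Analyses}

\subsubsection*{Problem statement:}
As in the two theorems of~\cite{lee}, demand is binary. In slot $t=1,\dots,T$, the algorithm sees a demand $d(t)\in\{0,1\}$ and a grid price $p(t)\in[\beta p_g,p_g]$, where $p_g>0$ is the unit cost of local generation and $0<\beta<1$. It then chooses a local output $u(t)\in\{0,1\}$ and a grid purchase $v(t)\in\{0,1\}$ with $u(t)+v(t)\ge d(t)$. The total cost is
\[
\sum_t p(t)v(t)+p_m\max_t v(t)+\sum_t p_g u(t),
\]
where $p_m>0$ is the peak price. We write $\ALG$ for the cost of the online algorithm and $\OPT$ for the offline minimum. Define
\[
S_\tau=\frac1{p_m}\sum_{t\le\tau}(p_g-p(t))\,d(t),\qquad \sigma=S_T,
\]
so that $0=S_0\le S_1\le\dots\le S_T=\sigma$. The algorithm is given a prediction $\hat\sigma$ of $\sigma$ and a parameter $\lambda\in(0,1)$. Call the prediction \emph{correct} if $\sigma$ and $\hat\sigma$ are both greater than $1$ or both at most $1$. Our consistency bounds hold for all correct predictions, and in particular for exact ones.

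\subsubsection*{Summary of prior work:}
The threshold algorithm $\mathcal A_s$ of~\cite{zhang} serves demand locally before the first slot $\tau\ge1$ with $S_\tau\ge s$, and from the grid from that slot on. The choice $s=1$ is $(2-\beta)$-competitive. Put
\[
\Phi=\frac1{e-1+\beta}.
\]
Drawing $s$ with density $\Phi e^s$ on $[0,1]$, and taking $s=\infty$ otherwise, is $\Phi e$-competitive.

The exponential density, and the identity~\eqref{eq:int} that makes it work, go back to the ski-rental analysis of Karlin et al.~\cite{karlin}. Versions in which buying only reduces the rent appear in~\cite{fleischer,lotker}, and Bamas et al.~\cite{bamas} treat such a version with predictions by a primal--dual method. The thresholds $\lambda$ and $1/\lambda$ used below come from Purohit et al.~\cite{purohit}. Our Lemma~\ref{lem} reorganizes the estimates behind Proposition~1 of~\cite{zhang}, keeping numerator and denominator apart.

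\section{Analysis of the Learning-Assisted Algorithms}

We choose the unit of money so that $p_m=1$, except where $p_m$ is written explicitly. Split $\sigma$ into its parts below and above the break-even point, and set
\[
x=\min\{\sigma,1\},\qquad y=\sigma-x,\qquad w=x+\beta y,\qquad
\Delta(s)=\begin{cases}1+s-x,& s\le\sigma,\\ y,& s>\sigma.\end{cases}
\]

\begin{lemma}\label{lem}
For $s\in[0,\infty]$, the cost of $\mathcal A_s$ is at most $\OPT+\Delta(s)$. Moreover, $w\le(1-\beta)\OPT$.
\end{lemma}

\begin{proof}
Let $V=\sum_t p(t)d(t)$. The cheapest schedule that avoids the grid costs $V+\sigma$. A schedule that uses the grid costs at least $V+1$, and serving all demand from the grid costs at most that. Hence $\OPT=V+x$.

If $s>\sigma$, then $\mathcal A_s$ never switches and pays $V+\sigma$. Otherwise it switches at some slot $\tau$ and pays at most $V+S_{\tau-1}+1\le V+s+1$. This proves the first claim.

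Since $p(t)\ge\beta p_g$, we have $V\ge\beta(V+\sigma)$. Thus $(1-\beta)\OPT\ge\beta\sigma+(1-\beta)x=w$.
\end{proof}

\subsection{\bed: The Deterministic Algorithm}

The algorithm \bed runs $\mathcal A_\lambda$ if $\hat\sigma>1$, and $\mathcal A_{1/\lambda}$ otherwise.

\begin{theorem}\label{thm:det}
\bed is $\bigl(1+(1-\beta)/\lambda\bigr)$-robust and $\bigl(1+(1-\beta)\lambda\bigr)$-consistent.
\end{theorem}

\noindent\textbf{Remark.} This implies Theorem~1 of~\cite{lee}, which has the same robustness and the weaker consistency $1+\lambda$.

\begin{proof}
For $0<s<\infty$,
\begin{equation}\label{eq:det}
\Delta(s)\le sx\quad\text{if }\sigma>1,\qquad\qquad \Delta(s)\le x/s\quad\text{if }\sigma\le1.
\end{equation}
Indeed, in the first case $x=1$, and either $\Delta(s)=s$ or $\Delta(s)=\sigma-1<s$. In the second case $\Delta(s)=0$ unless $s\le x$, and then $\Delta(s)\le1\le x/s$. So the threshold chosen by \bed has $\Delta(s)\le\lambda x$ if the prediction is correct, and $\Delta(s)\le x/\lambda$ in any event. Lemma~\ref{lem} finishes the proof, since $x\le w$.
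\end{proof}

\subsection{\red: The Randomized Algorithm}

Put
\[
q=1-\lambda\Phi(e-1)=\Phi\bigl[\beta+(1-\lambda)(e-1)\bigr],\qquad K=\frac{(1-\beta)q}{\beta}.
\]
The algorithm \red runs $\mathcal A_s$, where the random threshold $s$ has
\begin{equation}\label{eq:law}
\text{density }\lambda\Phi e^s\text{ on }[0,1],\qquad
\text{mass }\lambda q\text{ at }\infty,\qquad
\text{mass }(1-\lambda)q\text{ at }s^*.
\end{equation}
Here $s^*$ follows the prediction: $s^*=0$ if $\hat\sigma>1$, and $s^*=\infty$ otherwise. These are the distributions $f_1^*$ and $f_2^*$ of Algorithm~2 in~\cite{lee}. That paper writes $-1$ in place of $0$, which gives the same algorithm, because both thresholds switch in the first slot.

Theorem~2 of~\cite{lee} asserts that \red is $\alpha_\lambda$-robust and $\gamma_\lambda$-consistent, where
\[
\alpha_\lambda=\Phi e+\frac{(1-\lambda)(1-\beta)}{\beta},\qquad
\gamma_\lambda=\Phi\Bigl[e-(1-\lambda)(1-\beta)+\frac{\lambda(1-\lambda)(1-\beta)(e-1)}{\beta}\Bigr].
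\]
Substituting $\Phi e=1+(1-\beta)\Phi$, and using $\Phi(e-1)<1$, gives
\[
\gamma_\lambda=1+\lambda K,\qquad \alpha_\lambda>1+K.
\]

\begin{theorem}\label{thm:rand}
For all $\lambda,\beta\in(0,1)$, the following hold for \red.
\begin{enumerate}
\item[(i)] It is $\gamma_\lambda$-consistent.
\item[(ii)] $\E[\ALG]\le(1+K)\OPT\le\alpha_\lambda\OPT$, unless $\hat\sigma>1$ and $\sigma<\beta/(1+\beta)$. In that exceptional case, $\E[\ALG]\le\gamma_\lambda\OPT+(1-\lambda)q\,p_m$.
\item[(iii)] On some input and prediction, $\E[\ALG]/\OPT\ge(1-\lambda)q\,p_m/p_g$. Hence it is not $\alpha_\lambda$-robust when $p_m/p_g$ is large.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} (1) The failure occurs at realistic prices. For $\lambda=\beta=1/2$, $p_m=100p_g$ and $T=720$, the ratio in (iii) exceeds $30$, whereas $\alpha_\lambda<1.73$. (2) By (ii), the stated robustness holds on all inputs if an additive term $p_m$ is allowed. This is a weak statement, since always using the grid costs at most $\OPT+p_m$.

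\begin{proof}
On $[0,1]$, the function $\Delta(s)$ equals $1+s-x$ up to $s=x$ and vanishes afterwards. Therefore
\begin{equation}\label{eq:int}
\int_0^1\Delta(s)e^s\,ds=\bigl[(s-x)e^s\bigr]_0^x=x.
\end{equation}
By~\eqref{eq:law} and $\Phi\le q/\beta$,
\begin{equation}\label{eq:main}
\E[\Delta(s)]=\lambda\Phi x+\lambda qy+(1-\lambda)q\,\Delta(s^*)
\le\frac q\beta\Bigl[\lambda w+(1-\lambda)\,\beta\Delta(s^*)\Bigr].
\end{equation}
Lemma~\ref{lem} gives $\E[\ALG]\le\OPT+\E[\Delta(s)]$ and $(q/\beta)w\le K\cdot\OPT$. It remains to look at $\Delta(s^*)$, which is $1-x$ if $\hat\sigma>1$ and $y$ otherwise.

(i) If the prediction is correct, then $\Delta(s^*)=0$, which gives the factor $1+\lambda K$.

(ii) We always have $\beta y\le w$, and we have $\beta(1-x)\le x\le w$ when $\sigma\ge\beta/(1+\beta)$. So $\beta\Delta(s^*)\le w$ outside the exceptional case, which gives the factor $1+K$. In the exceptional case, use $\Delta(s^*)\le1$.

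(iii) Let every price be $\beta p_g$, and let the only demand be $d(1)=1$. Predict demand in every slot, with $T$ large enough that $\hat\sigma>1$. Then $\OPT\le p_g$, but with probability $(1-\lambda)q$ the algorithm draws $s=0$ and pays the peak charge.
\end{proof}

\subsubsection*{Where the earlier proof fails:}
In our notation, the cost ratio formula used in~\cite{zhang,lee} is $h(s,\sigma)=1+(1-\beta)\Delta(s)/w$. It bounds the true ratio for $s\ge0$. Appendix~B of~\cite{lee} evaluates it at $s=-1$, where the threshold cancels the peak charge. For $0<\sigma\le1$ this yields $h=\beta<1$, which no algorithm can achieve.

With this formal substitution, $\Delta(-1)=-x\le0$. So~\eqref{eq:main} also proves the bounds $\alpha_\lambda$ and $\gamma_\lambda$ that the appendix derives for the averages of $h$, in all four of its cases. When $\hat\sigma>1$, however, that average need not bound the algorithm's ratio.

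\subsection{Repairing the Randomized Algorithm}

We keep~\eqref{eq:law} and make one change. When $\hat\sigma>1$, we take
\[
s^*=\theta:=\min\Bigl\{\beta,\ \frac{1-q}{\beta q}\Bigr\}>0.
\]

\begin{theorem}\label{thm:repair}
For all $\lambda,\beta\in(0,1)$, the repaired algorithm is $\gamma_\lambda$-consistent and $\bigl(1+\lambda K+(1-\lambda)K\beta/\theta\bigr)$-robust. In particular, it is both $\alpha_\lambda$-robust and $\gamma_\lambda$-consistent whenever
\[
\lambda\ge\lambda_0:=\frac{\beta^2(e-1+\beta)}{(1+\beta^2)(e-1)}.
\]
\end{theorem}

\noindent\textbf{Remark.} We have $\lambda_0<1.1\beta^2$, because $\beta/(e-1)<0.6\beta\le0.09+\beta^2$. For example, when $\beta=0.2$ the stated guarantees are restored for every $\lambda\ge0.044$.

\begin{proof}
The estimate~\eqref{eq:main} holds for any $s^*$. We have $\Delta(\theta)\le x/\theta$ by~\eqref{eq:det}, and $\Delta(\infty)=y\le\beta y/\theta$. Thus $\Delta(s^*)\le w/\theta$, and~\eqref{eq:main} gives the robustness.

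For consistency, only a correct prediction with $\sigma>1$ is affected by the change. Then $x=1$ and $q\Delta(\theta)=q\theta\le(1-q)/\beta=\lambda\Phi(e-1)/\beta$. The equality in~\eqref{eq:main} gives
\[
\E[\Delta(s)]\le\frac{\lambda\Phi}{\beta}\bigl[\beta+(1-\lambda)(e-1)\bigr]+\lambda qy
=\frac{\lambda q}{\beta}\,w\le\lambda K\cdot\OPT.
\]
Finally, $\lambda\ge\lambda_0$ is equivalent to $1-q\ge\beta^2q$. In that case $\theta=\beta$, and the robustness is $1+K<\alpha_\lambda$.
\end{proof}

A restriction on $\lambda$ of this order is necessary, as we prove in the appendix.

\begin{theorem}\label{thm:lower}
If $0<\lambda\le\beta^2/12$, there are values of $p_g$, $p_m$ and $T$ for which no randomized online algorithm is both $\alpha_\lambda$-robust and $\gamma_\lambda$-consistent. This holds even if the prediction specifies every price and demand.
\end{theorem}

\section{Concluding Remarks and Future Directions}

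Once costs are measured in excess of the optimum, the analysis of \red reduces to one integral and the value of $\Delta$ at one point. That value accounts for the consistency of the algorithm, the failure of its robustness, and the repair. We have not determined for which $\lambda$ between $\beta^2/12$ and $\lambda_0$ the pair $(\alpha_\lambda,\gamma_\lambda)$ is attainable.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

We compare an exactly predicted input with one whose demand stops early. This is the usual approach to ski-rental lower bounds with predictions; see Wei and Zhang~\cite{wei}.

Suppose that an algorithm is $\alpha_\lambda$-robust and $\gamma_\lambda$-consistent. Since $\beta\Phi<1/2$ and $q\le1$,
\[
\alpha_\lambda-1=(1-\beta)\Bigl(\Phi+\frac{1-\lambda}{\beta}\Bigr)\le(1-\beta)\frac{3}{2\beta},
\qquad
\gamma_\lambda-1\le(1-\beta)\frac\lambda\beta .
\]
Let $n=\lceil3/\beta\rceil+1$, $T=n+1$, $p_m=1$ and $p_g=1/((1-\beta)n)$. Let every price be $\beta p_g$, so that each unit of demand adds $1/n$ to $\sigma$. The \emph{long} input has demand in every slot, and the \emph{short} input has demand only in the first. In both cases the prediction is the long input. The probability $\pi$ that $v(1)=1$ is therefore the same on both.

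On the short input, $\OPT=V+1/n$ and $(1-\beta)\OPT=1/n$. A run with $v(1)=1$ costs at least $V+1$, and every run costs at least $\OPT$. Robustness gives
\[
\pi\Bigl(1-\frac1n\Bigr)\le\frac3{2\beta n},
\qquad\text{so}\qquad
\pi\le\frac{3}{2\beta(n-1)}\le\frac12 .
\]

On the long input, $\OPT=V+1$ and $(1-\beta)\OPT=1+\beta/n$. Consider a run with $v(1)=0$. If it uses the grid later, it pays an extra $1/n$ in the first slot as well as the peak charge. If it never does, it pays $V+\sigma=V+1+1/n$. Either way it costs at least $\OPT+1/n$. Consistency gives
\[
\frac1{2n}\le\frac{1-\pi}{n}\le\frac\lambda\beta\Bigl(1+\frac\beta n\Bigr).
\]
Since $n+\beta<3/\beta+3<6/\beta$, it follows that $\lambda\ge\beta/(2(n+\beta))>\beta^2/12$. \qed

\end{document}
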